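# An $O(k\log n)$ Approximation Ratio for Directed Traveling Salesperson Paths with Precedence Constraints of Width $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the precedence constrained asymmetric traveling salesperson path problem we are given a complete directed graph on $n$ vertices, edge weights that satisfy the triangle inequality, and a partial order on the vertices. The goal is a minimum weight Hamiltonian path that obeys the partial order. If the order consists of $k$ unrelated chains, this is the path merging problem that Feige and Singh [APPROX 2007] solve in their reduction from paths to tours.

We give a deterministic $O(k\log n)$-approximation algorithm for every partial order of width $k$, with arbitrary constraints between the chains. Its running time is polynomial also when $k$ is part of the input. For symmetric weights we obtain a ratio of $O(k)$. In the asymmetric case a ratio of $k^{1-\epsilon}$ is impossible unless P = NP. We also show that the merging lemma of Feige and Singh is tight for every $k\ge 2$, which they left open for $k>2$.

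## 1 Introduction

In many routing and scheduling problems some stops have to be made before others. The input to the *precedence constrained asymmetric traveling salesperson path problem* (PC-ATSPP) is a complete directed graph on a set $V$ of $n$ vertices, nonnegative edge weights $w$ satisfying the triangle inequality, and a partial order $\prec$ on $V$ with a least element $s$ and a greatest element $t$. A Hamiltonian path is *feasible* if it visits $u$ before $v$ whenever $u\prec v$, that is, if it is a linear extension of $\prec$. We seek a feasible path of minimum weight, and denote this weight by $OPT$. In operations research the problem is known as the sequential ordering problem [9]. The tour version is obtained by letting $t$ be a copy of $s$.

Without constraints other than the endpoints, this is the asymmetric traveling salesperson path problem (ATSPP). Chekuri and Pál [6] gave an $O(\log n)$-approximation for it, and Feige and Singh [10] reduced it to the tour problem at a loss of a factor $2+\epsilon$. A constant ratio followed from the work of Svensson, Tarnawski and Végh [14]. Recently Hajiaghayi and Yun [11] obtained a ratio of about $12.26$, and Li [13] made the loss in the reduction arbitrarily small. The algorithm of [6] also handles one chain of vertices that must be visited in a given order. See [3] for this case in symmetric metrics, and [7, 13] for a fixed number of paths with prescribed endpoints.

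General partial orders are harder. Charikar et al. [4] related the problem to the shortest common supersequence problem [12], and so ruled out constant ratios, unless P = NP, even for symmetric weights. A natural measure of a partial order is its *width* $k$, the largest number of pairwise incomparable vertices. By Dilworth's theorem [8] this is also the least number of chains that cover $V$. Dynamic programming over the prefixes of the chains solves the problem exactly in time $n^{O(k)}$. We ask what can be done in polynomial time when $k$ is not a constant.

One case is answered by the main tool of Feige and Singh. Their *merging lemma* [10, Lemma 1] concerns $k$ internally disjoint $(s,t)$-paths $P_1,\dots,P_k$ and a minimum weight Hamiltonian $(s,t)$-path $P$. It states that some path visits the vertices of all the $P_i$, keeps the order of each of them, and has weight at most
$$\sum_{i=1}^k w(P_i)+k\cdot w(P).\tag{1}$$
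It follows that if $\prec$ consists of $k$ chains with no constraints between them, then merging the chains one at a time gives an $O(k)$-approximation. For symmetric weights this ratio can even be achieved online [1].

Constraints between the chains break this argument, because an early merge fixes an order that may conflict with the remaining constraints. Our main result is that such constraints cost at most a further logarithmic factor. Call a vertex other than $s$ and $t$ *free* if it is comparable only to $s$ and $t$.

**Theorem 1.** *There is a deterministic polynomial time algorithm which, given an instance of PC-ATSPP, returns a feasible path of weight $O(k\log n)\cdot OPT$. Here $k$ is the width of the partial order after the free vertices are deleted. The exponent of the running time does not depend on $k$.*

We know of no earlier polynomial time algorithm whose ratio is nearly linear in the width for arbitrary partial orders. The algorithm is a merge sort in which every merge is computed optimally. Its analysis has two parts. The first is a merging lemma that allows constraints from one path to the other. The second is the choice of the list to be sorted, and this turns out not to depend on the weights at all. It gives the following fact about partial orders. An *ideal* is a set that contains all predecessors of each of its elements.

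**Theorem 2.** *Given a partial order of width $k$, one can compute in polynomial time a list of linear extensions with the following property. For every ideal $U$, the number of consecutive pairs with exactly one element in $U$, averaged over the list, is at most $89k$. Moreover, for any symmetric weights satisfying the triangle inequality, the best member of the list has weight at most $89k\cdot OPT$.*

The first bound is optimal up to the constant, as a random subset of an antichain shows. Feige and Singh proved that (1) is tight for $k=2$. For larger $k$ they reported examples that need the coefficient $k-1$, and left open whether $k$ is needed. We answer this question. The same construction shows that the exponent of $k$ in Theorem 1 cannot be lowered.

**Theorem 3.** *(a) For every $k\ge2$ there is an instance with $k$ internally disjoint $(s,t)$-paths of weight $0$ that cover all vertices, in which the minimum weight of a Hamiltonian $(s,t)$-path is $1$, and every such path that keeps the order of all $k$ paths has weight at least $k$.*

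*(b) For every $\epsilon>0$ it is NP-hard to approximate PC-ATSPP within $k^{1-\epsilon}$, even on instances of width $k$ with $n=O(k^5)$.*

We do not know whether the factor $\log n$ in Theorem 1 can be removed, and we have not tried to optimize constants or running times.

In Section 2 we prove Theorems 1 and 2, assuming a lemma on partial orders that is proved in Section 3. Section 4 contains the proof of Theorem 3.

## 2 From Linear Extensions to Short Paths

We begin with some notation. A *sequence* is a list of distinct vertices, and its weight $w(A)$ is the weight of the path that it describes. A sequence is *consistent* if $u$ appears before $v$ whenever both appear and $u\prec v$. A *merge* of disjoint sequences $A$ and $B$ is an ordering of their vertices that contains both as subsequences. We put $w(v,v)=0$. By the triangle inequality, a sequence weighs no more than any walk that contains it as a subsequence.

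A function $\theta:V\to\mathbb R$ is *monotone* if $u\prec v$ implies $\theta(u)\le\theta(v)$. For nonempty disjoint $A$ and $B$, define their *span* and their *overlap* by
$$\sigma_\theta(A,B)=\max_{A\cup B}\theta-\min_{A\cup B}\theta,\qquad \beta_\theta(A,B)=\max\Big\{0,\ \max_A\theta-\min_B\theta\Big\}.$$

For the analysis, fix an optimal feasible path $O$. Write $u<v$ if $O$ visits $u$ before $v$. The *time* of $v$ is the weight of the part of $O$ from $s$ to $v$. If $\theta$ is the time function, then $\theta$ is monotone, its values lie in $[0,OPT]$, and
$$w(u,v)\le\theta(v)-\theta(u)\qquad\text{whenever } u\le v.\tag{2}$$

### 2.1 Overview

Two consistent sequences need not have a consistent merge. For example, $(a',a)$ and $(b',b)$ have none if $a\prec b'$ and $b\prec a'$. We therefore merge $A$ with $B$ only when all constraints between them go from $A$ to $B$. The next lemma bounds the cost of doing so.

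**Lemma 1.** *Let $A$ and $B$ be disjoint nonempty consistent sequences such that $v\prec u$ holds for no $u\in A$, $v\in B$. Let $\sigma$ and $\beta$ be their span and overlap under the time function.*

*(a) If there are no constraints between $A$ and $B$, they have a consistent merge of weight at most $w(A)+w(B)+2\sigma$.*

*(b) In any case, for every $\epsilon>0$ they have a consistent merge of weight at most*
$$(1+\epsilon)\big(w(A)+w(B)\big)+\sigma+(4+2/\epsilon)\beta.$$

Part (a) is essentially the lemma of [10] for two paths. In part (b) it is important that the coefficient of $w(A)+w(B)$ is close to $1$, because the lemma will be applied at $O(\log n)$ successive levels.

The order of the merges is described by a *guide*. This is an ordered binary tree whose leaves, read from left to right, form a linear extension $r_1,\dots,r_n$ of $\prec$. For an internal node $x$, let $A_x$ and $B_x$ be the sets of leaves of its left and right subtrees. Call $x$ *constrained* if $u\prec v$ for some $u\in A_x$ and $v\in B_x$. The cost of a guide $\mathcal G$ under a monotone function $\theta$ is
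$$\operatorname{cost}_\theta(\mathcal G)=\sum_{i=1}^{n-1}|\theta(r_{i+1})-\theta(r_i)|+\sum_{x\text{ constrained}}\beta_\theta(A_x,B_x).\tag{3}$$

Lemma 1 will show that merging along a guide of depth $h$ gives a path of weight $O(h)\cdot\operatorname{cost}_\theta(\mathcal G)$, where $\theta$ is the time function. The algorithm does not know this function. The second lemma says that it does not need to.

**Lemma 2.** *Given a partial order of width $k$ with a least and a greatest element, one can compute in polynomial time a list of guides of depth $O(\log n)$ with the following property. For every monotone $\theta:V\to[0,L]$, the average of $\operatorname{cost}_\theta$ over the list is at most $89kL$.*

### 2.2 Proof of Lemma 1

Throughout this subsection $\theta$ is the time function.

*Proof of part (a).* This is the argument of Feige and Singh, which we include because our sequences have no common endpoints. We list the vertices one by one. At any moment one sequence $X$ is active, and $f$ denotes the first unlisted vertex of the other. We maintain that the first unlisted vertex of $X$ is earlier on $O$ than $f$. Initially this determines $X$.

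List the vertices of $X$ up to and including its last vertex $x$ with $x<f$, and then switch to the other sequence. If $X$ is exhausted, list the rest of the other sequence. Otherwise all unlisted vertices of $X$ are later than $f$, so the invariant holds with the roles exchanged.

By (2) the switch costs at most $\theta(f)-\theta(x)$. The next switch out of $X$ starts at a vertex later than $f$. Hence the switches out of one sequence correspond to disjoint parts of $O$, and cost at most $\sigma$ together. All other steps are edges of $A$ or $B$. $\square$

For part (b) we cut the sequences into pieces, each of which can be served by a closed excursion from a vertex of $O$. For a vertex $a$ and a sequence $X$, let $w(a,X,a)$ be the weight of the closed walk that starts at $a$, follows $X$, and returns to $a$.

**Claim 1.** *Let $X$ be a sequence whose vertices $v$ all satisfy $y\le v\le z$, and let $\epsilon>0$. Then $X$ can be cut into consecutive pieces $X_1,\dots,X_p$ with anchors $a_1<\dots<a_p$, where $a_i$ is the latest vertex of $X_i$ on $O$, such that*
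$$\sum_{i=1}^p w(a_i,X_i,a_i)\le(1+\epsilon)\,w(X)+(2+1/\epsilon)\big(\theta(z)-\theta(y)\big).$$
*The same holds, with other pieces, if "latest" is replaced by "earliest".*

*Proof.* Call a vertex of $X$ a record if it is later on $O$ than all vertices that come before it in $X$. Let $u_1<\dots<u_q$ be the records. Let $D_i$ be the part of $X$ from $u_i$ up to, but not including, $u_{i+1}$, where $D_q$ runs to the end of $X$. Let $l_i$ be the final vertex of $D_i$. Then $l_i\le u_i$. With $\delta_i=\theta(u_i)-\theta(l_i)$ we have
$$w(l_i,u_i)\le\delta_i\qquad\text{and}\qquad w(u_i,l_i)\le w(D_i).$$
We form the pieces from right to left, starting with $i=q$.

*Case 1: $\delta_i\le\epsilon\,w(D_i)$.* Make $D_i$ a piece with anchor $u_i$. Its excursion weighs at most $(1+\epsilon)w(D_i)$. Continue with $i-1$.

*Case 2: $\delta_i>\epsilon\,w(D_i)$.* Let $j\le i$ be the least index with $u_j\ge l_i$. Make $D_j\cdots D_i$ a piece with anchor $u_i$. Going from the anchor to the start of the piece costs
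$$w(u_i,u_j)\le w(u_i,l_i)+w(l_i,u_j)\le\delta_i/\epsilon+\delta_i,$$
and returning from its end costs at most $\delta_i$. So the excursion exceeds the weight of the piece by at most $(2+1/\epsilon)\delta_i$. Continue with $j-1$.

After Case 2 all remaining records are earlier than $l_i$. Hence the parts of $O$ from $l_i$ to $u_i$, over all occurrences of Case 2, are disjoint, and the corresponding $\delta_i$ sum to at most $\theta(z)-\theta(y)$. This proves the first statement. The second follows from the first by reversing $X$, $O$ and all edges. $\square$

*Proof of part (b).* Let $y$ be the earliest vertex of $B$ on $O$, and let $z$ be the latest vertex of $A$. If $z<y$, then $A$ followed by $B$ weighs at most $w(A)+w(B)+\sigma$. So assume $y<z$, in which case $\beta=\theta(z)-\theta(y)$.

Write $A=A'A''$, where $A''$ is the longest suffix whose vertices are all later than $y$. Write $B=B''B'$, where $B''$ is the longest prefix whose vertices are all earlier than $z$. Both $A''$ and $B''$ lie between $y$ and $z$ on $O$. If $A'$ is nonempty it ends at a vertex earlier than $y$, and if $B'$ is nonempty it starts at a vertex later than $z$. Apply Claim 1 to $A''$ with earliest vertices as anchors, and to $B''$ with latest vertices as anchors.

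Consider the following walk. It traverses $A'$. It then follows $O$ from the end of $A'$ to the start of $B'$, and makes the excursion of each anchor when it passes that anchor. Finally it traverses $B'$. (If $A'$ is empty the walk starts at $y$, and if $B'$ is empty it stops at $z$.) The part along $O$ weighs at most $\sigma$, so the weight of the walk is within the claimed bound.

Let $Q$ consist of $A'$, then the pieces in the order of their anchors, then $B'$. This is a subsequence of the walk and a merge of $A$ and $B$. To check consistency, let $u\prec v$ with $u\in A$ and $v\in B$. If $u\in A'$ or $v\in B'$, then $u$ comes first in $Q$. Otherwise, since $O$ is feasible,
$$\text{anchor of }u\ \le\ u\ <\ v\ \le\ \text{anchor of }v,$$
and again $u$ comes first. $\square$

### 2.3 Algorithm for PC-ATSPP

The algorithm for instances without free vertices is given in Figure 1.

> **Input:** An instance $(V,w,\prec)$ of PC-ATSPP.
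>
> 1. Compute the list of guides of Lemma 2.
> 2. For each guide, assign sequences to its nodes from the bottom up. A leaf receives its own vertex. An internal node receives a minimum weight consistent merge of the sequences of its two children.
>
> **Output:** The lightest sequence assigned to a root.

**Fig. 1.** Algorithm GuidedMerge

The merges in Step 2 are found by the dynamic program of [10], with one restriction. A state consists of a prefix of $A$, a prefix of $B$, and an indication of which of the two was extended last. The next vertex of $A$ may always be appended. The next vertex of $B$ may be appended only if all its predecessors in $A$ belong to the current prefix. Since no constraints go from $B$ to $A$, this produces exactly the consistent merges. Thus the algorithm runs in polynomial time and returns a feasible path.

*Proof of Theorem 1.* Suppose first that there are no free vertices. Let $\theta$ be the time function, and consider a guide $\mathcal G$ of depth $h$. Apply Lemma 1(a) at its unconstrained nodes and Lemma 1(b), with $\epsilon=1/h$, at its constrained nodes. The sequences at the leaves weigh $0$, and each additive term is multiplied by at most $(1+1/h)^h\le e$ on its way to the root. So the sequence $Q$ at the root satisfies
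$$w(Q)\le e\Big(2\sum_x\sigma_\theta(A_x,B_x)+(4+2h)\sum_{x\text{ constrained}}\beta_\theta(A_x,B_x)\Big).$$
Nodes of equal depth correspond to disjoint intervals of $r_1,\dots,r_n$, so their spans add up to at most the first sum in (3). It follows that $w(Q)\le 6e\,h\cdot\operatorname{cost}_\theta(\mathcal G)$. By Lemma 2 some guide has cost at most $89k\cdot OPT$, and $h=O(\log n)$. This gives the claimed bound.

If there are free vertices, we run GuidedMerge on the other vertices. We also compute an $O(\log n)$-approximate $(s,t)$-path through the free vertices [6, 10]. By shortcutting, both subinstances have optimum at most $OPT$. Remove $s$ and $t$ from the two paths, merge what remains optimally, and put $s$ and $t$ back. By Lemma 1(a) and (2), the result weighs at most $4\cdot OPT$ more than the two paths together. $\square$

*Proof of Theorem 2.* Take the leaf orders of the guides of Lemma 2. (If there is no least or greatest element, add one and delete it afterwards.) For an ideal $U$, the indicator function of its complement is monotone, and the first sum in (3) counts the pairs in question. If $w$ is symmetric, (2) gives $w(u,v)\le|\theta(u)-\theta(v)|$ for the time function $\theta$ and all $u,v$. So a leaf order weighs at most the cost of its guide. $\square$

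## 3 Constructing the Guides

In this section we prove Lemma 2. We first construct a good guide for one known monotone function $\tau$. We also obtain a linear function that bounds the cost of this guide under all monotone functions. We then use these linear bounds to generate a list that is good for every function.

### 3.1 A Guide for a Known Function

**Lemma 3.** *Let $M\ge2$ be a power of two and let $\tau:V\to\{0,\dots,M-1\}$ be monotone. In time polynomial in $n$ and $M$ one can compute a guide $\mathcal G$ of depth $O(\log(nM))$ and a rational vector $g\in[-2n^2,2n^2]^V$ such that*

1. $\operatorname{cost}_\theta(\mathcal G)\le\langle g,\theta\rangle$ *for every monotone $\theta$, and*
2. $\langle g,\tau\rangle\le 86kM$.

The idea is to halve the range of $\tau$ repeatedly, and to treat chains separately as soon as no constraint within the current range connects them. At any given value of $\tau$, at most $k-1$ such separations can occur over all the levels. We now give the details.

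**Lanes.** Partition $V$ into $k$ chains, which can be done by bipartite matching. Let $\Gamma$ be the undirected graph with an edge of length $\tau(v)-\tau(u)$ for every pair $u\prec v$. We regard edges as segments, so that walks may stop at interior points. The *height* of a vertex $v$ is $\tau(v)$, and height varies linearly along edges.

*Lane* $i$ is the path of $\Gamma$ through the $i$th chain, extended by a new pendant segment at each end so that its heights run from $-M$ to $2M$. For a half-integer $a$ in this range, lane $i$ has a unique point $p_i(a)$ of height $a$.

Extend a monotone function $\theta$ to $\Gamma$ linearly along edges, and as a constant along pendant segments. It is then nondecreasing along each lane. Let $T$ be a connected subset of $\Gamma$ made of finitely many segments, and let $\phi_{uv}(T)$ be the fraction of the edge $uv$ that lies in $T$. Put
$$\ell_T(\theta)=\sum_{u\prec v}\phi_{uv}(T)\big(\theta(v)-\theta(u)\big).$$
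This is linear in $\theta$. For every monotone $\theta$,
$$\max_T\theta-\min_T\theta\le\ell_T(\theta),\qquad\text{and}\qquad \ell_T(\tau)\le\operatorname{length}(T).\tag{4}$$

**Windows and groups.** We use a shifted dyadic subdivision, as in [2]. For a shift $\delta\in\{0,\dots,M-1\}$, to be chosen below, the *root window* is the interval of length $2M$ with left endpoint $-\delta-\frac12$. The two halves of a window of length greater than $1$ are windows too. We write $|I|$ for the length of a window $I$, $I^-$ and $I^+$ for its endpoints, and $\hat I$ for its parent.

Two lanes are adjacent in $I$ if they contain a pair $u\prec v$, one vertex on each, with $\tau(u),\tau(v)\in I$. The connected components of this relation are the *groups* of $I$, and $c(I)$ is their number. The groups of $I$ refine those of $\hat I$. The root has a single group, because $s$ precedes all other vertices. For a non-root window put $a(I)=|I|\,(c(I)-c(\hat I))$. The sum of these numbers telescopes:
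$$\sum_I a(I)=\sum_{|I|=1}c(I)-2M\le 2kM.\tag{5}$$

For a set $K$ of lanes, let $V(I,K)$ be the set of vertices on these lanes with height in $I$. If $|I|=1$ and $K$ is a group of $I$, then $V(I,K)$ is connected by edges of length $0$. If moreover $|K|\ge2$, it meets every lane of $K$.

**Moving between lanes.** Let $I$ be a non-root window and $K$ a group of $\hat I$. We define a connected set $T(I,K)$ that contains $p_i(I^-)$ for all $i\in K$. Let $K_1,\dots,K_m$ be the groups of $I$ contained in $K$.

First connect the points within each $K_j$. If $|I|>1$, use $T(I',K_j)$, where $I'$ is the left half of $I$. If $|I|=1$, use a segment of length $\frac12$ on each lane, together with the edges of length $0$ within $V(I,K_j)$.

Since $K$ is a group of $\hat I$, there are $m-1$ pairs $u\prec v$ with heights in $\hat I$ that join $K_1,\dots,K_m$ into a tree. For each pair add the edge $uv$, and the parts of the two lanes that lead from $u$ and $v$ to height $I^-$. This adds length at most $2|\hat I|=4|I|$ per pair.

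**Claim 2.** *For some shift $\delta$, the lengths of all the sets $T(I,K)$ add up to at most $26kM$.*

*Proof.* Let $y(I)$ be the sum of the lengths of $T(I,K)$ over $K$. We have $y(I)\le4a(I)+y(I')$ if $I$ has left half $I'$, and $y(I)\le4a(I)+k/2$ if $|I|=1$. Let $\mu(I)$ be the number of non-root windows that contain $I$ and have the same left endpoint. There are fewer than $4M$ windows, so
$$\sum_I y(I)\le4\sum_I\mu(I)\,a(I)+2kM.$$

Choose $\delta$ uniformly at random. Windows of length $M$ have $\mu=1$. For windows of length $2^j<M$, condition on $\delta \bmod 2^{j+1}$. If $a(I)>0$, then $\hat I$ contains the height of a vertex. So the conditioning determines which intervals of length $2^j$ are windows with $a(I)>0$, and it determines these values. For $i\ge0$ with $2^{j+1+i}\le M$, the left endpoint of such a window is also the left endpoint of a window of length $2^{j+1+i}$ with probability at most $2^{-i}$. Hence the conditional expectation of $\mu(I)$ is at most $1+\sum_{i\ge0}2^{-i}=3$.

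By (5), the expectation of $\sum_I y(I)$ is at most $24kM+2kM$. $\square$

We find such a shift by trying all of them, and fix it.

**The linear extension.** For a window $I$, a group $K$ of $I$ and a lane $i\in K$, we define a walk $W(I,K,i)$ in $\Gamma$ from $p_i(I^-)$ to $p_i(I^+)$. Along the way it *serves* each vertex of $V(I,K)$ once.

If $|I|=1$, the walk follows lane $i$, and uses edges of length $0$ to serve $V(I,K)$ in any consistent order. It has length $1$.

If $|I|>1$, the walk handles the left half of $I$ and then the right half. Consider a half $J$, in which $K$ splits into groups $K_1,\dots,K_m$.

- If $m=1$, use $W(J,K,i)$.
- If $m\ge2$, start at $p_i(J^-)$ and traverse $T(J,K)$ by a closed walk of at most twice its length. For each $j$, at the first visit to a point $p_{i'}(J^-)$ with $i'\in K_j$, insert $W(J,K_j,i')$ and return along lane $i'$. At the end, follow lane $i$ to $p_i(J^+)$.

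In the second case the length beyond that of the recursive walks is at most
$$2\operatorname{length}(T(J,K))+(m+1)|J|\ \le\ 2\operatorname{length}(T(J,K))+3(m-1)|J|.$$
The windows of length $1$ contribute at most $2kM$ in total. By Claim 2 and (5), the walk $W$ for the root window has length at most $2kM+52kM+6kM=60kM$.

Let $r_1,\dots,r_n$ be the order in which $W$ serves the vertices. This is a linear extension. Indeed, let $u\prec v$ belong to $V(I,K)$ with $|I|>1$. If their heights lie in different halves of $I$, then $u$ is in the left half and is served first. If they lie in the same half, then their lanes are in the same group of that half, and induction applies.

**The tree.** Each nonempty set $V(I,K)$, for a group $K$ of $I$, is an interval of $r_1,\dots,r_n$. We build a tree on it, ignoring empty sets throughout. If $|I|=1$ we take a balanced binary tree. Otherwise, for each half $J$ we combine the trees of the sets $V(J,K_j)$, in the order in which they are served. We then join the results for the two halves by a new node.

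To combine a list of trees with $N$ leaves in total, pick a tree such that those before it, and those after it, have at most $N/2$ leaves each. Combine these two sublists recursively, and join the three parts by at most two new nodes. A tree with $N_j$ leaves ends up at depth at most $2+2\log_2(N/N_j)$. The logarithms telescope along a path from the root, so the resulting guide $\mathcal G$ has depth $O(\log M+\log n)$.

*Proof of Lemma 3.* We assign a connected set $T$ to each term of (3), in such a way that the term is at most $\ell_T(\theta)$ for every monotone $\theta$.

- To $|\theta(r_{i+1})-\theta(r_i)|$ we assign the set traced by $W$ between serving $r_i$ and serving $r_{i+1}$. These sets have total length at most $60kM$.
- To a constrained node within the tree of $V(I,K)$, where $|I|=1$, we assign the edges within $V(I,K)$. They have length $0$.
- A node that combines different groups of one window is not constrained, so it contributes no term.
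- Let $x$ be a constrained node that joins the two halves of $V(I,K)$, and let $J$ be the right half of $I$. We assign $T(J,K)$ to it. As $\theta$ is nondecreasing along lanes,
$$\max_{A_x}\theta\le\max_{i\in K}\theta(p_i(J^-))\qquad\text{and}\qquad\min_{B_x}\theta\ge\min_{i\in K}\theta(p_i(J^-)).$$
So (4) bounds the overlap at $x$. By Claim 2 these sets have total length at most $26kM$.

Define $g$ by $\langle g,\theta\rangle=\sum_T\ell_T(\theta)$, where the sum is over the assigned sets. Property 1 holds by construction, and property 2 follows from (4). There are fewer than $2n$ sets and each vertex lies on fewer than $n$ edges, so $|g_v|\le2n^2$. $\square$

### 3.2 One List for All Functions

We use online gradient ascent [15], with an update that keeps $\tau$ integral. In spirit this is similar to the reweighting by which Chazelle and Welzl [5] find spanning paths of low crossing number.

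*Proof of Lemma 2.* Let $M$ be the least power of two with $M\ge4n^6$, and let $\tau_1=0$. For $i=1,\dots,M$ do the following.

1. Apply Lemma 3 to $\tau_i$, obtaining $\mathcal G_i$ and $g_i$. Let $q_i=\lfloor n g_i\rfloor$, rounded in each coordinate.
2. Form $\tau_i+q_i$ and clip each coordinate to $[0,M-1]$.
3. As long as some pair $u\prec v$ has a larger value at $u$ than at $v$, exchange the two values. Call the result $\tau_{i+1}$.

Each exchange lowers the number of inversions with respect to a fixed linear extension, so Step 3 ends after at most $n^2$ exchanges. Thus $\tau_{i+1}$ is monotone, and the list $\mathcal G_1,\dots,\mathcal G_M$ is computed in polynomial time. Its guides have depth $O(\log n)$.

Let $\theta:V\to[0,L]$ be monotone. If $L=0$ all costs vanish. Otherwise, by scaling, we may assume that $L=M-1$. Put $\Phi_i=\|\theta-\tau_i\|_2^2$. Clipping does not increase the distance to $\theta$. Neither does an exchange: if $u\prec v$ have values $a>b$, exchanging them lowers the squared distance by $2(a-b)(\theta(v)-\theta(u))\ge0$. Hence
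$$\Phi_{i+1}\le\Phi_i-2\langle q_i,\theta-\tau_i\rangle+\|q_i\|_2^2 .$$
We have $\langle q_i,\theta-\tau_i\rangle\ge n\langle g_i,\theta-\tau_i\rangle-nM$ and $\|q_i\|_2^2\le4n^7\le nM$. Therefore
$$\Phi_{i+1}\le\Phi_i-2n\langle g_i,\theta-\tau_i\rangle+3nM.$$
Summing over $i$, and using $\Phi_1\le nM^2$ and $\Phi_{M+1}\ge0$, we obtain
$$\frac1M\sum_{i=1}^M\langle g_i,\theta-\tau_i\rangle\le2M.$$
By Lemma 3, the average of $\operatorname{cost}_\theta(\mathcal G_i)$ is at most $86kM+2M\le88kM$. Since $M\ge256$, this is at most $89k(M-1)=89kL$. $\square$

## 4 Tight Examples

Both parts of Theorem 3 use the following construction. Let $G$ be a graph on $\{1,\dots,q\}$ with at least one edge. Write down the list of its edges $q^2$ times, giving $e_1,\dots,e_N$, and call each copy of the list a *round*. The *body* of $G$ has a vertex $(i,j)$ for every $i\le q$ and $j\le N$. Its $i$th *chain* is the sequence $(i,1),\dots,(i,N)$.

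Define a second partial order $\sqsubset$ on the body, which will describe the moves of weight $0$. We put $(i,j)\sqsubset(i',j')$ whenever $j<j'$. Within level $j$, the vertices $(i,j)$ with $i\notin e_j$ come first, in the order of $i$. They are followed by the two vertices with $i\in e_j$, which are incomparable. Thus each level contains exactly one incomparable pair, and there are no others. In particular, the body can be partitioned into two $\sqsubset$-increasing sequences.

If $G$ has a single vertex, we let the body be a single vertex too.

**Claim 3.** *Suppose that the body is labeled with $m\le q$ different integers, so that labels never decrease along a chain, and vertices with equal labels are comparable under $\sqsubset$. Then the chromatic number of $G$ is at most $m$.*

*Proof.* The case $q=1$ is trivial. Otherwise the label changes at most $q(m-1)<q^2$ times along all the chains together. So in some round every chain has a constant label. Each edge of $G$ gives an incomparable pair in this round, so these labels form a proper coloring. $\square$

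*Proof of Theorem 3(a).* Take the body of the complete graph on $k-1$ vertices. Add vertices $s,t,y,z$, and $f_i,l_i$ for $1\le i\le k-1$. Let $H$ be the directed graph with the following edges of weight $0$:

- $(u,v)$ for body vertices $u\sqsubset v$;
- the edges of the paths $f_1,\dots,f_{k-1}$ and $l_1,\dots,l_{k-1}$;
- edges from $s$ to $y$ and to every $f_i$, and from $y$ and every $f_i$ to every body vertex;
- edges from every body vertex to $z$ and to every $l_i$, and from $z$ and every $l_i$ to $t$.

In addition, $H$ has the edge $(l_{k-1},f_1)$ of weight $1$. Let $w(u,v)$ be the minimum of $k$ and the distance from $u$ to $v$ in $H$. These weights satisfy the triangle inequality.

For $i<k$ let $P_i$ consist of $s$, $f_i$, the $i$th chain, $l_i$ and $t$. Let $P_k=(s,y,z,t)$. These paths have weight $0$ and cover all vertices. If $X_1$ and $X_2$ are two $\sqsubset$-increasing sequences that partition the body (with $X_2$ empty when $k=2$), then
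$$s,\ y,\ X_1,\ l_1,\dots,l_{k-1},\ f_1,\dots,f_{k-1},\ X_2,\ z,\ t$$
is a Hamiltonian path of weight $1$.

Suppose that a Hamiltonian $(s,t)$-path $Q$ keeps the order of every $P_i$ and has weight $c<k$. Replace each step of $Q$ by a shortest path of $H$. The resulting walk uses the edge of weight $1$ exactly $c$ times. Label each vertex by the number of uses before its position in $Q$.

In $H$, no vertex other than $s$ can reach $y$, and $z$ can reach no vertex other than $t$. So $Q$ begins with $s,y$ and ends with $z,t$. Every walk from $y$ to $f_i$, and every walk from $l_i$ to $z$, uses the edge of weight $1$. As $Q$ visits the $i$th chain between $f_i$ and $l_i$, all body vertices have labels in $\{1,\dots,c-1\}$. Labels do not decrease along chains. Two body vertices with the same label are joined by a walk of weight $0$, which cannot leave the body, so they are comparable under $\sqsubset$. Claim 3 now gives $k-1\le c-1$, a contradiction.

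Finally, the weights are integers, and by (1) a Hamiltonian $(s,t)$-path of weight $0$ would give such a path $Q$ of weight $0$. So the minimum weight of a Hamiltonian $(s,t)$-path is exactly $1$, and (1) holds with equality for the best $Q$. $\square$

*Proof of Theorem 3(b).* Given a graph $G$ on $k$ vertices with at least one edge, take its body together with $s$ and $t$, and let $\prec$ consist of the $k$ chains. The width is $k$ and $n=O(k^5)$. Give weight $0$ to the edges $(u,v)$ with $u\sqsubset v$ and to the edges from the body to $t$. Give weight $1$ to all other edges. The edges of weight $0$ form a transitive relation, so the triangle inequality holds.

The weight of a feasible path is the number of maximal $\sqsubset$-increasing stretches in which it visits the body. A proper coloring of $G$ gives a feasible path with at most one stretch per color, since the chains of one color contain no incomparable pair. Conversely, if a feasible path has $m\le k$ stretches, then numbering them in order gives a labeling as in Claim 3. Hence $OPT$ equals the chromatic number of $G$. For every $\epsilon>0$, it is NP-hard to approximate the chromatic number of a $k$-vertex graph within $k^{1-\epsilon}$ [16]. $\square$

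## References

1. Alborzi, H., Torng, E., Uthaisombut, P., Wagner, S.: The k-client problem. *Journal of Algorithms* 41(2), 115–173 (2001)
2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5), 753–782 (1998)
3. Böhm, M., Friggstad, Z., Mömke, T., Spoerhase, J.: Approximating traveling salesman problems using a bridge lemma. arXiv:2405.12876 (2024)
4. Charikar, M., Motwani, R., Raghavan, P., Silverstein, C.: Constrained TSP and low-power computing. In: *Workshop on Algorithms and Data Structures (WADS)*, pp. 104–115 (1997)
5. Chazelle, B., Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 467–489 (1989)
6. Chekuri, C., Pál, M.: An $O(\log n)$ approximation ratio for the asymmetric traveling salesman path problem. *Theory of Computing* 3, 197–209 (2007)
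7. Christalla, M., Traub, V.: Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188 (2026)
8. Dilworth, R.P.: A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51(1), 161–166 (1950)
9. Escudero, L.F.: An inexact algorithm for the sequential ordering problem. *European Journal of Operational Research* 37(2), 236–249 (1988)
10. Feige, U., Singh, M.: Improved approximation ratios for traveling salesperson tours and paths in directed graphs. In: *APPROX*, LNCS 4627, pp. 104–118 (2007)
11. Hajiaghayi, M., Yun, C.: A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498 (2026)
12. Jiang, T., Li, M.: On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing* 24(5), 1122–1139 (1995)
13. Li, H.: Reducing asymmetric path TSP to asymmetric TSP. arXiv:2611.21453 (2026)
14. Svensson, O., Tarnawski, J., Végh, L.A.: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67(6), Article 37 (2020)
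15. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: *International Conference on Machine Learning (ICML)*, pp. 928–936 (2003)
16. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 103–128 (2007)
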